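# Combining marginal model-structures when the joint model need not be decomposable

Claude

*Autonomous unpublished manuscript*

**Summary**

Independence graphs are given for several overlapping sets of variables, and we ask which graphs on all the variables have them as marginals. Nothing is assumed about the shape of the joint graph. We first show that its width, the treewidth plus one, is at most the sum of the widths of the marginals, and more generally obeys Shearer's inequality. We then prove that any two marginal models of bounded width can be combined in polynomial time. One can find a sparsest or a maximal joint graph, decide which edges and conditional independences are forced, and list all the joint graphs with polynomial delay. For three marginal models of bounded width, the existence of a joint graph is NP-complete. It is polynomial again for any fixed number of decomposable marginal models with bounded cliques, and NP-complete if either bound is dropped.

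*Key words and phrases.* combined model structure, decomposable graph, Markovian subgraph, matching, NP-completeness, overlapping data sets, treewidth.

## 1 Introduction

Kim (2004) asked how the graph of a large model can be recovered from the graphs of some of its marginals. A graph with the prescribed marginals is called there a combined model structure (CMS). Kim assumed that the true graph is decomposable and proposed arranging the separators of the marginal graphs into a joint graph [see also Kim and Lee (2008)]. This assumption concerns the one graph that has not been observed, and it can fail even when every marginal is decomposable.

Consider the pair of decomposable models

$$[1256][3456]\quad\text{and}\quad[1378][2478], \tag{1}$$

where each bracket lists a clique. We will see in Section 6 that, up to interchanging 5 with 6 and 7 with 8, their only CMS is

$$[157][267][468][358]. \tag{2}$$

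It contains the chordless cycle $5,7,6,8$, so a search among decomposable graphs finds nothing. Yet the pair is very informative. It forces $X_5$ and $X_6$ to be independent given $(X_7,X_8)$, although neither was observed together with $X_7$ or $X_8$.

We therefore study the problem with no restriction on the joint graph. Call the treewidth of a graph plus one its *width*. Our starting point is that the width of every CMS is at most the sum of the widths of the marginals [Theorem 3.2]. Table 1 gives the resulting picture. Its first and third rows are the main results.

Table 1: Complexity of deciding whether a CMS exists.

| Marginal graphs | Number of marginals | Complexity | Theorem |
|---|---|---|---|
| arbitrary, of bounded width | two | polynomial | 4.5 |
| decomposable, with bounded cliques | any fixed number | polynomial | 5.3 |
| of width at most 5 | three | NP-complete | 7.1 |
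| decomposable | two | NP-complete | 7.2 |
| paths on three nodes | unrestricted | NP-complete | 7.3 |

The closest work is Keret, Taeb and Shojaie (2026). They consider the class of undirected graphs compatible with given local graphs, formulate the identifiability of edges, and use integer programming for the reconstruction. For causal graphs, the corresponding problem is treated by exhaustive search or by satisfiability solvers [Tillman, Danks and Glymour (2008); Triantafillou and Tsamardinos (2015)]. Massa and Lauritzen (2010) combine families of distributions. To our knowledge, neither the polynomial-time results in Table 1 nor the threshold between two and three marginals has been obtained before.

Several ideas come from elsewhere. Bryant and Lagergren (2006) bounded the treewidth of a graph built from compatible phylogenetic trees by the number of trees, and Theorem 3.2 plays a similar part here. Recursion over components with small boundary is due to Arnborg, Corneil and Proskurowski (1987). Matching inside such a recursion was used for isomorphism problems by Matula (1978) and Bodlaender (1990). Our additional difficulty is that the graph to be decomposed is unknown, and its edges may join variables that occur together in no marginal.

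The paper has 8 sections. Section 2 fixes notation and Section 3 proves the inequality for the width. Sections 4 and 5 give the two algorithms. Section 6 works through simple models, Section 7 contains the hardness results, and Section 8 discusses what remains open.

## 2 Preliminaries

Graphs are finite, simple and undirected. Standard terms are collected in Appendix A. For a graph $H$ and a set $A$, the *Markovian subgraph* $H_A$, also called the torso, has the nodes of $H$ that lie in $A$. Two of them are adjacent in $H_A$ if they are joined in $H$ by a path with no inner node in $A$.

Let $G_i=(V_i,E_i)$, $i=1,\dots,m$, be graphs, possibly empty, which we call *marginal models*. Put $V=\cup_iV_i$ and $n=|V|$. A graph $H$ on $V$ is a *CMS* if

$$H_{V_i}=G_i,\qquad i=1,\dots,m.$$

A CMS is *maximal* if adding any edge destroys this property.

If a distribution is faithful to $H$, the independence graph of its marginal on $A$ is $H_A$. Moreover, every graph has a faithful normal distribution [Lněnička and Matúš (2007)]. Under faithfulness, therefore, the CMSs are exactly the joint graphs that the marginal graphs leave possible.

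**Lemma 2.1.** *Let $A$ be a set of nodes of $H$.*

*(i) If $B\subseteq A$, then $(H_A)_B=H_B$.*

*(ii) If $D$ is connected in $H$, then $D\cap A$ is empty or connected in $H_A$. For $Y\subseteq A$, the components of $H_A-Y$ are the nonempty sets $D\cap A$, where $D$ is a component of $H-Y$. The boundary of such a set in $H_A$ equals the boundary of $D$ in $H$.*

*(iii) If $H=F\cup F'$ and all the common nodes of $F$ and $F'$ lie in $A$, then $H_A=F_A\cup F'_A$.*

**Proof:** A path of $H$ with both ends in $A$ becomes a path of $H_A$ when its nodes outside $A$ are omitted. Conversely, a path of $H_A$ expands to a walk of $H$ whose additional nodes lie outside $A$. These two operations give (i) and the statements on connectedness in (ii).

If $y\in Y$ has a neighbor in $D$, a path from $y$ through $D$, stopped at its first node of $D\cap A$, gives an edge of $H_A$. Conversely, an edge of $H_A$ from $D\cap A$ to $y$ expands to a path whose inner nodes lie in $D$. So the boundaries agree.

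For (iii), a path with no inner node in $A$ lies wholly in $F$ or wholly in $F'$. □

The *width* $w(H)$ is the least possible size of a largest clique in a decomposable graph obtained by adding edges to $H$. The empty graph has width 0. We will use the following standard consequence of small width.

**Lemma 2.2.** *If $w(H)\le K$, there is a family of connected sets, called blocks, with these properties. Every component of $H$ is a block. Every block $D$ has $|bd(D)|<K$ and contains a node $v$ such that the components of $H[D\setminus\{v\}]$ are blocks.*

**Proof:** Take a perfect elimination ordering of a decomposable supergraph $H^+$ with cliques of size at most $K$. Let $D(v)$ be the component containing $v$ of the subgraph of $H$ induced by $v$ and the earlier nodes. These sets are the blocks.

Each $u\in bd(D(v))$ is later than $v$ and is joined to $v$ by a path whose inner nodes are earlier than $v$. A shortest such path in $H^+$ is an edge, since otherwise its earliest inner node could be bypassed. Hence $|bd(D(v))|<K$. A component of $H$, or of $H[D(v)\setminus\{v\}]$, equals $D(u)$ for its last node $u$. □

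## 3 Width of a combined model structure

Marginalizing can increase the width without limit: the leaves of a star have a complete marginal. We show that it cannot make the width small in all the marginals of a small cover at once.

Two connected sets *touch* if their union is connected. A *haven of order $k$* in $H$ assigns to each set $X$ of fewer than $k$ nodes a component $\beta(X)$ of $H-X$, so that any two of these components touch. Seymour and Thomas (1993) proved that $H$ has a haven of order $k$ if and only if $w(H)\ge k$.

The next lemma is closely related to the method of Korhonen and Lokshtanov (2023) for improving a tree decomposition by means of a torso containing a largest bag. We give a direct proof.

**Lemma 3.1.** *Every nonempty graph $H$ has a set $W$ of $w(H)$ nodes such that $w(H_A)\ge|W\cap A|$ for every set $A$ of nodes.*

**Proof:** Let $k=w(H)$ and let $\beta$ be a haven of order $k$. Choose $X$ with $|\beta(X)|$ least, take $v\in\beta(X)$, and put $W=X\cup\{v\}$.

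Every $\beta(X')$ meets $W$. Otherwise $\beta(X')$ avoids $X$ and touches $\beta(X)$, so it lies in $\beta(X)\setminus\{v\}$, contrary to the choice of $X$.

Suppose first that $A\supseteq W$. For $X'\subseteq A$ with $|X'|<k$, the set $\beta(X')\cap A$ is nonempty. By Lemma 2.1(ii), it is a component of $H_A-X'$, and any two such sets touch in $H_A$. They form a haven, so $w(H_A)\ge k$. The case $A=W$ shows that $|W|=k$.

For general $A$, every edge of $H_{A\cup W}$ with both ends in $A$ is an edge of $H_A$. Adding a node raises the width by at most one, so

$$k\le w(H_{A\cup W})\le w(H_A)+|W\setminus A|.\qquad\square$$

**Theorem 3.2.** *Let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_{i:\,v\in V_i}\lambda_i\ge1$ for every $v\in V$. Then every CMS $H$ satisfies*

$$w(H)\le\sum_{i=1}^m\lambda_i\,w(G_i). \tag{3}$$

*In particular, $w(H)\le\sum_iw(G_i)$.*

**Proof:** With $W$ as in Lemma 3.1, $\sum_i\lambda_iw(G_i)\ge\sum_i\lambda_i|W\cap V_i|\ge|W|$. □

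Expression (3) has the form of Shearer's inequality for entropy [Chung et al. (1986)]. Equality holds when $H$ is complete and every node has total weight one. If each variable occurs in at least a fraction $\rho$ of the marginals, then $w(H)$ is at most their average width divided by $\rho$, however many marginals there are.

## 4 Combining two marginal models

We describe the algorithm for $m$ marginals, since it is used again in Section 5. Fix integers $m\ge2$, $K\ge1$ and $s\ge0$, and suppose that $\sum_iw(G_i)\le K$. Each pair of nodes has an integer cost, possibly negative, and the cost of a graph is the sum over its edges. The algorithm will do at least as well as every CMS $H$ such that

$$\text{for every }X\text{ with }|X|\le K,\text{ at most }s\text{ components of }H-X\text{ meet }V_3\cup\dots\cup V_m. \tag{4}$$

For $m=2$ this is no restriction.

A *fragment* consists of disjoint sets $Y,D\subseteq V$, with $D\ne\emptyset$, and a graph $F$ on $Y\cup D$ in which every edge has an end in $D$. Its *profile* is

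$$(Y,D,F^1,\dots,F^m),\qquad F^i=F_{V_i\cup Y}.$$

For a connected set $D$ of $H$, let $H\langle D\rangle$ be the fragment with $Y=bd(D)$ formed by the edges of $H$ that have an end in $D$. Write $E_i(D)$ for the set of edges of $G_i$ with an end in $D$.

Let $H$ be a CMS. For $x\notin V_i$, let $c_i(x)$ be the boundary of the component of $H-V_i$ containing $x$. This set is complete in $G_i$, so it has at most $K$ nodes. Put

$$N_i(X)=X\cup\bigcup_{x\in X\setminus V_i}c_i(x).$$

If $|X|\le K$, then $|N_i(X)\setminus X|\le K^2$. The next lemma says that a profile can be read from the marginals, except on these few nodes.

**Lemma 4.1.** *Let $H$ be a CMS, $D$ a connected set of $H$, $Y=bd(D)$ and $F=H\langle D\rangle$.*

*(i) A pair of nodes not contained in $N_i(Y)$ is an edge of $F^i$ if and only if it belongs to $E_i(D)$.*

*(ii) If $D$ meets $V_i$ but not $N_i(Y)$, then $Y\subseteq V_i$ and $D\cap V_i$ is a full component of $G_i-Y$.*

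**Proof:** (i) Let the pair be $uv$ with $u\notin N_i(Y)$. Suppose that $uv\in E_i(D)$, and take a path of $H$ from $u$ to $v$ with no inner node in $V_i$. No inner node $y$ lies in $Y$, since that would give $u\in c_i(y)$. One end is in $D$, so all inner nodes are in $D$ and the other end is in $D\cup Y$. The path lies in $F$, and $uv$ is an edge of $F^i$.

Conversely, let $uv$ be an edge of $F^i$. Since $u\notin Y$, we have $u\in D\cap V_i$. If $v\notin V_i$, then $v\in Y$ and $u\in c_i(v)$, which is excluded. So $v\in V_i$ and $uv\in E_i(D)$.

(ii) If $y\in Y\setminus V_i$, a path from $y$ through $D$ to a first node of $V_i$ shows that $c_i(y)$ meets $D$. Hence $Y\subseteq V_i$, and Lemma 2.1(ii) applies. □

**Lemma 4.2.** *From the marginals alone, one can compute in polynomial time a list containing the profile of $H\langle D\rangle$ for every CMS $H$ and every connected set $D$ of $H$ with $|bd(D)|<K$.*

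**Proof:** Go through all the following choices. Choose $Y$ with $|Y|<K$. For each $i$, choose at most $K+K^2$ nodes of $V_i\cup Y$ and a set $\Delta_i$ of pairs among them. Then choose $Z_i$ to be empty or a component of

$$(V_i\cup Y,\ E_i\,\triangle\,\Delta_i)-Y, \tag{5}$$

where $\triangle$ denotes symmetric difference. Put $D=\cup_iZ_i$, and give $F^i$ the nodes $Z_i\cup Y$ and the edges $E_i(Z_i)\triangle\Delta_i$. Keep the tuple if $D\neq\emptyset$ and, for all $i$, $D\cap V_i=Z_i$ and these edges lie within $Z_i\cup Y$. There are polynomially many choices.

Now let $F=H\langle D\rangle$. Take $Y=bd(D)$, $Z_i=D\cap V_i$ and $\Delta_i=E(F^i)\triangle E_i(D)$. By Lemma 4.1(i), the pairs of $\Delta_i$ lie within $N_i(Y)$. The pairs of $E_i\triangle\Delta_i$ with an end in $Z_i$ are exactly the edges of $F^i$ with an end in $Z_i$. These edges stay within $Z_i\cup Y$, and $Z_i$ is empty or connected in $F^i$ by Lemma 2.1(ii). So $Z_i$ is empty or a component of (5), and the profile is on the list. □

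The algorithm stores at most one fragment for each profile on the list. Its basic operation takes disjoint sets $X$ and $R$, with $|X|\le K$, and produces graphs on $X\cup R$.

**Procedure** ASSEMBLE$(X,R)$. Carry out Steps 2 and 3 for every possible choice in Step 1.

1. Choose at most $2mK^2+s$ stored fragments, called *special*, whose sets $Y$ lie in $X$ and whose sets $D$ are disjoint subsets of $R$. Let $R'$ be the rest of $R$, and abandon the choice if $R'$ meets $V_3\cup\dots\cup V_m$. Let $T_i$ be the set of pairs within $X$ that are edges of $F^i$ for some special $F$.

2. Call a stored fragment *free* if $Y\subseteq X$, $D\subseteq R'$, and for every $i$:
   - (a) $D\cap V_i$ is empty or a component of $G_i-X$;
   - (b) the edges of $F^i$ are $E_i(D)$ together with a subset of $T_i$.

3. Find a cheapest family of free fragments whose sets $D$ partition $R'$. If there is one, output the union of this family and the special fragments, as a graph on $X\cup R$.

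Step 3 is a matching problem. Take as items the pairs $(i,Z)$, where $i\in\{1,2\}$ and $Z$ is a component of $G_i-X$ that meets $R'$. By (a), a free fragment covers one or two items. A family partitions $R'$ if and only if it covers each item exactly once.

Represent a fragment covering two items by an edge with the same cost, and take two copies of the resulting graph. For a fragment covering one item, join that item to its copy at twice the cost. The minimum cost of a perfect matching is twice that of an exact cover, and an optimal matching yields an optimal cover. Thus ASSEMBLE runs in polynomial time.

**Lemma 4.3.** *Let $H$ be a CMS satisfying (4), let $|X|\le K$, and let $R$ be a union of components $D_1,\dots,D_r$ of $H-X$. Let $J$ be the union of the $H\langle D_j\rangle$, as a graph on $X\cup R$. Suppose that, for each $j$, a fragment with the profile of $H\langle D_j\rangle$ and no greater cost is stored. Then* ASSEMBLE$(X,R)$ *outputs a graph $J'$ that costs no more than $J$ and satisfies*

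$$J'_{V_i\cup X}=J_{V_i\cup X},\qquad i=1,\dots,m. \tag{6}$$

**Proof:** Mark the $D_j$ that meet some $N_i(X)$; there are at most $mK^2$ of them. Mark those that meet $V_3\cup\dots\cup V_m$; there are at most $s$. Finally, for each $i$ and each pair within $X$ that is an edge of some $H\langle D_j\rangle^i$, mark one such $D_j$. This marks at most $mK^2$ more.

Choose the stored fragments of the marked components as special. By Lemma 4.1 and the last marking rule, the stored fragment of each unmarked component is free. These free fragments partition $R'$. Step 3 therefore succeeds, and its output $J'$ costs no more than $J$.

Whichever partition Step 3 selects, Lemma 2.1(iii) and (b) show that the edges of $J'_{V_i\cup X}$ are $E_i(R')$ together with the edges of the graphs $F^i$ of the special fragments. The same description holds for $J_{V_i\cup X}$. □

**Theorem 4.4.** *For fixed $m$, $K$ and $s$, there is a polynomial-time algorithm that returns either a CMS or nothing. If some CMS $H$ satisfies (4), it returns a CMS that costs no more than $H$.*

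**Proof:** Process the pairs $(Y,D)$ occurring on the list of Lemma 4.2 in order of increasing $|D|$. For each $v\in D$, run ASSEMBLE$(Y\cup\{v\},D\setminus\{v\})$. Add to each output every possible set of edges from $v$ to $Y$, and compute the profile of the resulting fragment. If this profile is on the list, keep the cheapest fragment found for it.

At the end, run ASSEMBLE$(\emptyset,V)$, test which outputs are CMSs, and return a cheapest one, if any. All of this takes polynomial time.

Let $H$ be a CMS satisfying (4). Theorem 3.2 gives $w(H)\le K$, so $H$ has blocks as in Lemma 2.2. We claim that, for each block $D$, a fragment with the profile of $H\langle D\rangle$ and no greater cost is stored.

We use induction on $|D|$. Take $v$ from Lemma 2.2, and put $Y=bd(D)$, $X=Y\cup\{v\}$ and $R=D\setminus\{v\}$. The components of $H[R]$ are smaller blocks and are components of $H-X$. So Lemma 4.3 provides $J'$.

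Add to $J$ and to $J'$ the edges of $H$ from $v$ to $Y$. The first graph becomes $H\langle D\rangle$, and (6) remains true by Lemma 2.1(iii). By Lemma 2.1(i), the two graphs then have the same Markovian subgraphs on $V_i\cup Y$, and hence the same profile. This profile is on the list, which proves the claim.

Finally, Lemma 4.3 with $X=\emptyset$ and $R=V$ gives an output $J'$ with $J'_{V_i}=H_{V_i}=G_i$ for all $i$, at no greater cost than $H$. □

**Theorem 4.5.** *Fix $k$. For any two marginal models of width at most $k$, the following can be done in polynomial time:*

*(i) decide whether a CMS exists, and find one of least cost, in particular a sparsest one or a maximal one;*

*(ii) decide whether some CMS contains a given set of edges and avoids another, and thus find the edges present in all CMSs and those present in none;*

*(iii) decide whether a given set $S$, of any size, separates two given nodes $a,b\notin S$ in all, some or none of the CMSs.*

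*Moreover, all the CMSs can be listed with polynomial delay.*

**Proof:** Part (i) is Theorem 4.4 with $m=2$, $K=2k$ and $s=0$. Costs all equal to $1$ give a sparsest CMS, and costs all equal to $-1$ give a maximal one.

For (ii), give cost $-1$ to the required edges, $1$ to the forbidden ones and $0$ to the others. To list the CMSs, decide the pairs of nodes one at a time, using (ii) to enter only those branches that contain a CMS.

For (iii), append to each profile the graph $F^0=(F-S)_{\{a,b\}\cup Y}$. It has at most $K+1$ nodes, so we can put all its possible values on the list. In ASSEMBLE, define $T_0$ like the other $T_i$ and allow $K^2+2$ more special fragments. Require of a free fragment also that $a,b\notin D$ and that the edges of $F^0$ lie in $T_0$.

In the proof of Lemma 4.3, mark also the components containing $a$ or $b$, and apply the last marking rule to $i=0$ as well. Lemma 2.1(iii) then gives $(J'-S)_{\{a,b\}\cup X}=(J-S)_{\{a,b\}\cup X}$ in addition to (6). The induction in Theorem 4.4 is unchanged. Hence, for every CMS $H$, the final outputs include a CMS $H'$ with $(H'-S)_{\{a,b\}}=(H-S)_{\{a,b\}}$. This two-node graph has no edge exactly when $S$ separates $a$ from $b$, so it suffices to inspect the final outputs that are CMSs. □

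## 5 Combining several decomposable marginal models

For $m\ge3$, condition (4) can fail because a small set leaves many components. We show that such sets can be dealt with beforehand when the marginals are decomposable.

In this section $\sum_iw(G_i)\le K$, and each $G_i$ either is decomposable or has at most $K$ nodes. These assumptions pass to induced subgraphs.

**Lemma 5.1.** *Let $H$ be a CMS, and suppose that $H-Y$ has more than $K$ full components. Then the graph obtained by making $Y$ complete is also a CMS.*

**Proof:** Fix $i$. If one of the full components misses $V_i$, each new edge can be replaced by a path through that component. So $H_{V_i}$ does not change.

Otherwise all of them meet $V_i$. For $y\in Y\setminus V_i$, the set $c_i(y)$ would then meet all of them, contrary to $|c_i(y)|\le K$. So $Y\subseteq V_i$, and $G_i-Y$ has more than $K$ full components by Lemma 2.1(ii). Thus $G_i$ has more than $K$ nodes and is decomposable. Having two full components, $Y$ is complete in $G_i$. By Lemma 2.1(iii), the new edges again do not change $H_{V_i}$. □

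Let $|Y|\le K$. A nonempty set $D\subseteq V\setminus Y$ is a *petal at $Y$* if, for every $i$ with $D\cap V_i\ne\emptyset$, we have $Y\subseteq V_i$ and $D\cap V_i$ is a full component of $G_i-Y$.

Let $U=G_1\cup\dots\cup G_m$. A petal is a union of components of $U-Y$, each of which is itself a petal. Call the marginals *reducible* if, for some such $Y$ and some $j$, at least $K+2$ components of $U-Y$ are petals meeting $V_j$. This can be tested in polynomial time.

In that case let $D$ be one of these petals, and define two smaller families of marginals. The first is $G_i'=G_i-D$. The second is $G_i''=G_i[(D\cap V_i)\cup Y]$ if $D$ meets $V_i$, with $G_i''$ empty otherwise.

**Lemma 5.2.** *In this situation, $(G_i)$ has a CMS if and only if $Y$ is complete in every $G_i$ that meets $D$ and both $(G'_i)$ and $(G''_i)$ have a CMS. A CMS of $(G_i)$ can be built from the latter two in polynomial time.*

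**Proof:** Let $H$ be a CMS of $(G_i)$. By Lemma 2.1(ii) applied to $V_j$, the graph $H-Y$ has at least $K+2$ full components. Lemma 5.1 then shows that $Y$ is complete in every $G_i$ containing it.

It follows that $G_i'$ and $G_i''$ are Markovian subgraphs of $G_i$, because paths through the deleted nodes can create edges only within $Y$. By Lemma 2.1(i), $H_{V\setminus D}$ and $H_{D\cup Y}$ are CMSs of the two families.

Conversely, let $H'$ and $H''$ be such CMSs. Since $G_j'-Y$ has at least $K+1$ full components, so has $H'-Y$. By Lemma 5.1 we may make $Y$ complete in $H'$. Put $H=H'\cup H''$.

If $D$ meets $V_i$, then $Y\subseteq V_i$, and Lemma 2.1(iii) gives $H_{V_i}=G_i'\cup G_i''=G_i$. If $D$ misses $V_i$, we use $H_{V\setminus D}=H'\cup H''_Y=H'$, which gives $H_{V_i}=H'_{V_i}=G_i$. □

**Theorem 5.3.** *Fix $m$, $k$ and $q$. Given $m$ decomposable marginal models with cliques of size at most $k$, one can decide in polynomial time whether they have a CMS, decomposable or not, and construct a maximal CMS if they do. For any $A\subseteq V$ with $|A|\le q$, one can also list in polynomial time the graphs that occur as $H_A$ for some CMS $H$.*

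**Proof:** We solve the existence problem under the assumptions of this section. Apply Lemma 5.2 repeatedly, rejecting if its completeness condition fails, until no family is reducible.

A family on at most $K$ nodes is irreducible. A reduction replaces $n$ nodes by $n'$ and $n''$ nodes, with $K<n'<n$, $n''<n$ and $n'+n''\le n+K$. By induction, a family on $n>K$ nodes undergoes at most $2(n-K)-1$ reductions in all.

Let $H$ be a CMS of an irreducible family, and let $|X|\le K$. At most $mK^2$ components of $H-X$ meet some $N_i(X)$. By Lemma 4.1(ii), each of the others is a petal at a subset of $X$. Irreducibility allows at most $m(K+1)$ disjoint petals at any one subset. So every CMS satisfies (4) with

$$s=mK^2+2^Km(K+1).$$

Theorem 4.4 therefore solves the irreducible families, and Lemma 5.2 puts the solutions together. Adding edges one at a time while the graph remains a CMS makes it maximal.

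For the last statement, try each graph on $A$ as an additional marginal model, with $K=mk+q$. □

## 6 Illustration of model combination with simple models

Let $H$ be a CMS of the pair (1). Any two of the nodes $1,2,3,4$ are non-adjacent in one of the marginals, and hence in $H$.

The edges $12$ and $34$ of the first marginal must then come from paths through $\{7,8\}$. They come from different components of $H[\{7,8\}]$, since that marginal has no edge between $\{1,2\}$ and $\{3,4\}$. So 7 and 8 are non-adjacent. Up to interchange, their neighbors among $1,2,3,4$ are $\{1,2\}$ and $\{3,4\}$ respectively. In the same way, 5 and 6 are non-adjacent, with neighbors $\{1,3\}$ and $\{2,4\}$.

The edges $25$, $16$, $45$ and $36$ of the first marginal now force $57$, $67$, $58$ and $68$. We arrive at (2), which does have the marginals (1). There are thus exactly four CMSs, and in each of them $\{7,8\}$ separates 5 from 6.

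All four are maximal and none is decomposable. Theorem 4.4 of Kim (2004) asserts that maximal CMSs of decomposable marginals are decomposable. The example shows that this assertion cannot be used to dispense with the assumption on the true graph.

A second pair shows why matching is needed. Let $G_1$ consist of paths $a,x_j,b$ for $j=1,\dots,r$, and $G_2$ of paths $a,y_j,b$ for $j=1,\dots,r'$, where $r,r'\ge1$. The two models agree on their common variables $a$ and $b$.

By Lemma 2.1(ii), every component of $H-\{a,b\}$ is full and contains at most one $x_j$ and at most one $y_l$. It contains one of each, since $ab$ is an edge of neither marginal. For the same reason it forms a path $a,x_j,y_l,b$ or $a,y_l,x_j,b$. So there is no CMS if $r\ne r'$, and there are $2^rr!$ if $r=r'$.

## 7 Limits of model combination

With three marginals, the components in the last example would have to be matched in triples. This makes the problem hard. In all the theorems below, membership in NP is clear, because a proposed CMS can be checked directly.

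**Theorem 7.1.** *Deciding whether three marginal models of width at most 5 have a CMS is NP-complete. This holds even when the only shared variables are three that are common to all the models, and deleting them leaves disjoint unions of paths.*

**Proof:** See Appendix B.

The next two theorems show that both numerical bounds in Theorem 5.3 are needed.

**Theorem 7.2.** *Deciding whether two decomposable marginal models have a CMS is NP-complete, even when one of them has only two cliques.*

**Proof:** Given subsets $S_1,\dots,S_r$ of a set $B$, with $r\ge2$, it is NP-complete to decide whether $B$ can be colored red and blue so that each $S_j$ contains both colors [Garey and Johnson (1979), problem SP4]. Take new nodes $A=\{a_0,\dots,a_r\}$, $P=\{p_1,\dots,p_r\}$ and $Q=\{q_1,\dots,q_r\}$. Define the decomposable graphs

$$G_1=[A\cup P][A\cup Q],\qquad G_2=[B]\,[S_1\cup\{p_1,q_1\}]\cdots[S_r\cup\{p_r,q_r\}].$$

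Let $H$ be a CMS. No component of $H[B]$ has neighbors in both $P$ and $Q$. Color red the components with a neighbor in $P$, and the others blue. Two nodes of $P$ are adjacent in $G_1$ but not in $G_2$, so they are joined through $B$. Hence each $p_j$ has a neighbor in $B$, which is red and must lie in $S_j$. Likewise each $q_j$ has a blue neighbor in $S_j$.

Conversely, given a coloring, make each color class complete. Join $a_0$ to $B$, and $a_j$ to $S_j\cup\{p_j,q_j\}$ for $j\ge1$. Join $p_j$ to the red nodes of $S_j$ and $q_j$ to the blue ones.

In this graph $H$, the components of $H-V_1$ are the two color classes, with boundaries $A\cup P$ and $A\cup Q$. The components of $H-V_2$ are the single nodes of $A$, and their boundaries are the sets defining $G_2$. Every edge of $H$ within $V_i$ belongs to $G_i$. So $H$ is a CMS. □

**Theorem 7.3.** *When $m$ is part of the input, deciding whether a CMS exists is NP-complete, even if every marginal model is a path on three nodes.*

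**Proof:** Given triples $(a,b,c)$ from a finite set, it is NP-complete to decide whether the set has a linear order with $b$ between $a$ and $c$ for every triple [Opatrny (1979)]. Take the marginal $[ab][bc]$ for each triple. Add two new nodes $x,y$, and the marginal $[xv][vy]$ for each element $v$.

In a CMS, $x$ and $y$ are connected and every element separates them. A shortest path from $x$ to $y$ thus contains every node, and so it is the whole graph. Such a path is a CMS exactly when its order satisfies all the triples. □

## 8 Further discussion and conclusion

An assumption on the unobserved joint graph can be replaced by conditions that are visible in the marginals. For two marginals, bounded width is enough to determine in polynomial time which edges and separations they force. For a fixed larger number, bounded width alone is not enough unless P = NP, but decomposability of the marginals restores a polynomial-time construction.

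The statistical reading of these results rests on the marginal graphs being Markovian subgraphs, as in Section 7 of Kim (2004). Some such assumption is necessary for (3). Take two groups of $r$ standard normal variables, jointly normal, with correlation zero within groups and $\varepsilon\in(0,1/r)$ between groups. The graph of each group has no edges, while the joint precision matrix has no zero entry.

The results have three limitations. The degrees of the polynomials grow quickly with the width, so the algorithms establish tractability and are not yet practical procedures. The marginal graphs are taken to be free of error. Finally, for a fixed number $m\ge3$ of arbitrary marginals, Theorem 5.3 covers width 2, since forests are decomposable, and Theorem 7.1 covers width 5 and above. Widths 3 and 4 remain open.

## Appendix A: Graphical terminology

We write $H[A]$ for the subgraph induced by $A$, and $H-X$ for the graph obtained by deleting those nodes of $H$ that lie in $X$. A nonempty set is *connected* if it induces a connected graph, and components are regarded as sets of nodes. The *boundary* $bd(D)$ consists of the nodes outside $D$ that have a neighbor in $D$. A component of $H-Y$ is *full* if its boundary in $H$ is $Y$.

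A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The notation $[C_1]\cdots[C_r]$ stands for the union of the complete graphs on $C_1,\dots,C_r$.

A graph is *decomposable* if it has no chordless cycle of length four or more. We use two standard facts about such graphs [Dirac (1961); Lauritzen (1996)]. They have a *perfect elimination ordering*, in which the later neighbors of each node form a complete set. Also, a set whose deletion leaves two full components is complete.

## Appendix B: Proof of Theorem 7.1

It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [Colbourn (1984)]. Let $\Gamma$ be such a graph, with parts $\Gamma_1,\Gamma_2,\Gamma_3$. We may assume that every two parts are joined by an edge. Label the nodes of $\Gamma$ by $5,10,15,\dots$.

**The graph of a triangle.** For positive integers $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, the graph $J(\alpha)$ consists of three hubs $Y=\{y_1,y_2,y_3\}$, a path, and some edges from the path to the hubs. Each node of the path has an *owner* in $\{1,2,3\}$. The path runs through the segments

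$$C_0,\ S_1,\ C_1,\ S_2,\ C_2,\ S_3,\ C_3.$$

Each connector $C_t$ has three nodes, with owners $1,2,3$. The section $S_i$ has $\alpha_i$ consecutive units. If $j<l$ are the two indices other than $i$, a unit has four nodes, with owners $j,l,j,l$. The first two nodes of each unit are *marked*, and a marked node with owner $h$ is joined to $y_h$. There are no other edges.

Let $J_h(\alpha)$ be the Markovian subgraph of $J(\alpha)$ on $Y$ and the nodes owned by $h$. The omitted nodes form runs along the path. One run contains all of $S_h$. Its boundary consists of the two hubs other than $y_h$ and one node of each neighboring connector. Every other run contains at most one node of a section, and so is adjacent to at most one hub. This gives the following facts.

(a) $J_h(\alpha)$ does not depend on $\alpha_h$.

(b) $J_h(\alpha)-Y$ is a path with boundary $Y$. The only edge within $Y$ joins the two hubs other than $y_h$.

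For $\{i,h,g\}=\{1,2,3\}$ we have two further facts.

(c) In $J_h(\alpha)$, the $\alpha_i$ marked nodes of $S_i$ owned by $h$ are pairwise non-adjacent, and each is adjacent to $y_h$ and $y_g$.

(d) These nodes, together with the four connector nodes owned by $h$, meet every path of $J_h(\alpha)$ from $y_h$ to $y_g$ that avoids $y_i$.

For (c), the two marked nodes of a unit are consecutive, and an unmarked node owned by $h$ lies between any two marked ones. For (d), the path has an inner node by (b). If it avoids the connectors, its inner nodes all lie in $S_g$ or all lie in $S_i$. No node of $S_g$ is adjacent to $y_g$ in $J_h(\alpha)$, and in $S_i$ only the marked nodes are adjacent to $y_h$.

**The marginal models.** For each edge of $\Gamma$ between $\Gamma_i$ and $\Gamma_g$, take a copy of $J_h(\alpha)$ in which $\alpha_i$ and $\alpha_g$ are the labels of its ends. This is well defined by (a). All copies share $Y$ and are otherwise disjoint. Let $G_h$ be the union of the copies with index $h$.

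The construction has polynomial size. Since $G_h-Y$ is a disjoint union of paths, $w(G_h)\le5$.

**From a partition to a CMS.** Suppose that the edges of $\Gamma$ are partitioned into triangles. For each triangle take $J(\alpha)$, where $\alpha$ lists its labels. Identify its nodes owned by $h$ with those of the copy belonging to the edge of the triangle that avoids $\Gamma_h$. The union of these graphs, sharing $Y$, is a CMS by Lemma 2.1(iii).

**From a CMS to a partition.** Let $H$ be a CMS and $D$ a component of $H-Y$. It meets some $V_h$, so $bd(D)=Y$ by (b) and Lemma 2.1(ii). It then meets every $V_h$, because $Y$ is complete in no $G_h$. Hence, for each $h$, the set $D\cap V_h$ is the path of exactly one copy, belonging to an edge $e_h$ of $\Gamma$. As $D$ varies, the triples $(e_1,e_2,e_3)$ partition the edges of $\Gamma$. It remains to show that each triple is a triangle.

Let $\{i,h,g\}=\{1,2,3\}$. Let $\kappa$ be the largest number of paths of $H$ from $y_h$ to $y_g$ whose sets of inner nodes are nonempty, pairwise disjoint and contained in $D$. Let $a$ be the label of the end of $e_h$ in $\Gamma_i$. We claim that

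$$a\le\kappa\le a+4. \tag{7}$$

For each of the $a$ nodes $u$ in (c), take $u$ together with the components of $H-V_h$ adjacent to it. Each resulting set is connected, lies in $D$, and has both $y_h$ and $y_g$ as neighbors. The sets are disjoint, since a common component would make two of the nodes $u$ adjacent in $G_h$. So $\kappa\ge a$.

On the other hand, each path counted by $\kappa$ becomes a path of the copy of $J_h$ when its nodes outside $V_h$ are omitted. By (d), it contains one of $a+4$ specified nodes. This proves (7).

The definition of $\kappa$ is symmetric in $h$ and $g$, so (7) also holds for the label of the end of $e_g$ in $\Gamma_i$. Distinct labels differ by at least 5. Hence $e_h$ and $e_g$ have the same end in $\Gamma_i$. This holds for each $i$, so $e_1,e_2,e_3$ form a triangle. □
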